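# Persistent excitation against worst-case disturbances: a Gramian threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a disturbance must be to cancel the excitation injected into a prestabilised, reachable linear plant in which at least one row of the state matrix is unknown. Suppose that both signals obey mean-square bounds on all time intervals, up to unspecified additive constants. Then persistent excitation can be guaranteed if and only if, for every admissible plant, the power-weighted reachability Gramian of the injected signal strictly dominates that of the disturbance. Below this threshold, a fixed sequence of sinusoids defeats every disturbance. At and above it, a causal linear filter confines the state to a hyperplane under every control law obeying the bound. For pointwise ellipsoidal bounds, the critical amplitude lies between $0.9$ and $2\sqrt{n\ln(5/(1-r))}$ times the Gramian threshold, where $n$ is the state dimension and $r$ bounds the closed loop spectral radius. The factor $\sqrt n$ is attained. For general affine parameterisations the sufficient conditions remain valid, but computing the threshold is NP-hard.

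*Keywords:* Persistent excitation, adaptive predictive control, worst-case identification.

## 1. Introduction

An adaptive controller learns its model from the variation of states and inputs, and Persistent Excitation (PE) conditions specify how much variation is needed (Narendra and Annaswamy, 1987). A random disturbance contributes to this variation. A disturbance that is correlated with the input, as unmodelled dynamics are, can remove it.

Several Model Predictive Control (MPC) strategies are designed to enforce PE. Marafioti et al. (2014) constrain the current input using past inputs. Lu and Cannon (2023) inject a bounded random signal and impose PE conditions over a predicted tube. Lu and Cannon (2022) replace these conditions with a check on sampled trajectories. The quantity approximated by the check, and used in its analysis, is the smallest eigenvalue of a PE matrix, minimised over all model parameters and all disturbance sequences. That work does not determine when a bounded input can make this worst-case quantity positive.

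Related questions arise in experiment design. Without disturbances, reachability and a sufficiently rich input give data of full rank (Willems et al., 2005). Coulson et al. (2022) make this statement quantitative. Shakouri et al. (2026) give conditions under which an input yields full rank data for all plants in a prior set and all pointwise bounded disturbances. Their conditions compare singular values with the disturbance bound, and are sufficient conditions rather than a characterisation. Campbell and Nikoukhah (2004) design minimal signals that separate given candidate models, whereas PE requires every parameter direction to be exposed. For scalar plants, Peregudin and Dinh (2026) study noise limits in stabilisation experiments, and Ho (2026) uses a disturbance that holds the state at zero by opposing the input. With more states, such direct opposition can be wasteful or impossible.

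Here we ask for the largest disturbance against which PE can be guaranteed. For a prestabilised reachable plant with an unknown row, the answer under mean-square bounds is given by a generalised eigenvalue of two Gramians (Theorem 8). The Gramians describe responses to white noise. Nevertheless, the controller cannot move this threshold by using feedback or shaping its spectrum, and the disturbance cannot move it by knowing future inputs. Under pointwise bounds the same number determines the answer up to a factor whose worst-case order, for fixed $r$, is exactly $\sqrt n$ (Theorem 9).

The proofs use classical tools. The cancelling filter comes from the factorisation lemma of Douglas (1966), in the spirit of the all-pass constructions of Adamjan et al. (1971) and Glover (1984). One of our two peak gain estimates is that of Boyd and Doyle (1987). The other uses a Bernstein–Walsh argument and a dilation of the unit circle of the kind used by Nikolski (2006) to bound matrix inverses.

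Section 2 defines the excitation margins, and Section 3 constructs the cancelling disturbances. Section 4 constructs exciting inputs, proves the main results and applies them to the sampled check. Three examples are worked out in Section 5.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal I$ for the identity, $e_j$ for its $j$th column, $M^\dagger$ for the pseudoinverse, $M^{\mathsf H}$ for the conjugate transpose and $\mathrm i$ for $\sqrt{-1}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order.

## 2. Worst-case excitation

We use the model of Lu and Cannon (2022),
$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t,\qquad u_t=Kx_t+v_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, injected signal $v_t\in\mathbb R^{n_u}$ and disturbance $w_t\in\mathbb R^{n_w}$. The gain $K$ is fixed, and
$$(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i,\qquad A_K(\theta)=A(\theta)+B(\theta)K .$$

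**Assumption 1 (Plant).**

(a) $\theta^*$ lies in a known compact set $\Theta\subset\mathbb R^p$, and $F\neq0$.

(b) Each $\theta\in\Theta$ gives a reachable pair $(A(\theta),B(\theta))$ and a matrix $A_K(\theta)$ of spectral radius at most $r<1$.

(c) The pairs $(A_1,B_1),\dots,(A_p,B_p)$ are linearly independent.

**Assumption 2 (Unknown row).** For some nonzero $\ell\in\mathbb R^n$, the span of $(A_1,B_1),\dots,(A_p,B_p)$ contains $(\ell\xi^\top,0)$ for every $\xi\in\mathbb R^n$.

Assumption 2 holds if the entries of one row of $A$ are separate parameters, and in particular if $(A,B)$ is entirely unknown. It is needed only for the impossibility results.

### 2.1 Persistent excitation

The regressor is $\Phi_t=[A_1x_t+B_1u_t\ \cdots\ A_px_t+B_pu_t]$. As in Lu and Cannon (2022), the PE condition asks for $N_u$ and $\epsilon_\Phi>0$ such that
$$\sum_{k=t}^{t+N_u-1}\Phi_k^\top\Phi_k\succeq\epsilon_\Phi\mathcal I\quad\text{for infinitely many }t. \tag{2}$$
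Let $z_t=(x_t,v_t)\in\mathbb R^{n+n_u}$.

**Lemma 1.** (a) Under Assumption 1 there is $\sigma>0$ such that $\sum_kz_kz_k^\top\succeq\epsilon\mathcal I$ implies $\sum_k\Phi_k^\top\Phi_k\succeq\sigma\epsilon\mathcal I$, for any window and any $\epsilon>0$.

(b) Under Assumption 2, for each $\xi\ne0$ there is $\vartheta\neq0$ with $\Phi_t\vartheta=\ell\,\xi^\top x_t$. Hence (2) fails if $\xi^\top x_t=0$ for all large $t$.

**Proof.** We have $\Phi_k\vartheta=D(\vartheta)z_k$, where $D(\vartheta)=\sum_i[A_i+B_iK\ \ B_i][\vartheta]_i$. The linear map $D$ is injective by Assumption 1(c). Thus $\sum_k\|D(\vartheta)z_k\|^2\ge\epsilon\|D(\vartheta)\|_F^2\ge\sigma\epsilon\|\vartheta\|^2$. For (b), let $\vartheta$ be the coefficient vector of $(\ell\xi^\top,0)$. $\square$

### 2.2 Excitation margins

Let $\mathcal B(\rho,b)$ be the set of sequences satisfying
$$\sum_{k=t}^{t+T-1}\|w_k\|^2\le\rho^2T+b\qquad\text{for all }t\ge0,\ T\ge1. \tag{3}$$
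A sequence has *root mean square (RMS) level* $\rho$ if it belongs to $\mathcal B(\rho,b)$ for some finite $b$. It has *peak level* $\rho$ if it belongs to $\mathcal B(\rho,0)$, that is, if $\|w_t\|\le\rho$ for all $t$. Origin-centred ellipsoidal bounds reduce to this form by rescaling $B$ and $F$.

A control law selects $v_t$ from $x_0,\dots,x_t$, and is allowed to depend on $\theta^*$. It has RMS (or peak) level 1 if its output has that level whatever the measurements.

The *RMS margin* $\rho_{\rm rms}$ is the supremum of those $\rho$ for which some control law of RMS level 1 ensures (2) for all $\theta^*\in\Theta$, all $x_0$ and all disturbances of RMS level $\rho$. Thus the disturbance's constant $b$ is not prescribed. The *peak margin* $\rho_{\rm pk}$ is defined in the same way, with peak levels for both signals.

We compare these margins with the Gramians $G_B(\theta)$ and $G_F(\theta)$, defined by
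$$G_B=A_KG_BA_K^\top+BB^\top,\qquad G_F=A_KG_FA_K^\top+FF^\top. \tag{4}$$
Since $G_B\succ0$ and $G_F\ne0$, the function
$$\gamma(\theta)=\max\{g\geq 0:G_B\succeq g^2G_F\}=\lambda_{\max}(G_B^{-1}G_F)^{-1/2} \tag{5}$$
is finite, positive and continuous. Let $\gamma_\Theta=\min_{\theta\in\Theta}\gamma(\theta)$.

## 3. Cancellation of excitation

In this section Assumption 1 holds, and $A_K$, $B$ and $\gamma$ are evaluated at $\theta^*$. The matrix $G_B-\gamma^2G_F$ is positive semidefinite and singular. We write it as $ZZ^\top$, where $Z$ has $q\le n-1$ columns, and show that a disturbance can keep the state in the range of $Z$.

**Lemma 2.** There is a matrix $U=\begin{bmatrix}A_c&B_c\\C_c&D_c\end{bmatrix}$ with $\|U\|\le1$ such that
$$A_KZ+\gamma FC_c=ZA_c,\qquad B+\gamma FD_c=ZB_c. \tag{6}$$
If $x_0=0$, then for every input $v$ the filter
$$y_{t+1}=A_cy_t+B_cv_t,\qquad w_t=\gamma(C_cy_t+D_cv_t),\qquad y_0=0, \tag{7}$$
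gives $x_t=Zy_t$ for all $t$. The sequence $A_c^kB_c$ decays exponentially. The coefficients $H_0=D_c$ and $H_k=C_cA_c^{k-1}B_c$ satisfy
$$\sum_{k\ge0}H_kH_k^\top\preceq\mathcal I,\qquad\sum_{k\ge0}k\|H_k\|_F^2\le n-1,\qquad\sum_{k\ge0}\|H_k\|\le2n-1. \tag{8}$$

**Proof.** Let $M=[A_KZ\ \ B]$ and $L=[Z\ \ {-\gamma F}]$. By (4),
$$MM^\top=A_K(G_B-\gamma^2G_F)A_K^\top+BB^\top=ZZ^\top+\gamma^2FF^\top=LL^\top .$$
Hence $M$ and $L$ have the same range, and $U=L^\dagger M$ satisfies $M=LU$, which is (6). Also $UU^\top=L^\dagger L$ is an orthogonal projection, so $\|U\|\le1$. The identity $x_t=Zy_t$ follows from (6) by induction.

The bound on $U$ gives $A_cA_c^\top+B_cB_c^\top\preceq\mathcal I$ and $A_c^\top A_c+C_c^\top C_c\preceq\mathcal I$. Iterating these inequalities yields
$$G_c:=\sum_{k\ge0}A_c^kB_c(A_c^kB_c)^\top\preceq\mathcal I,\qquad G_o:=\sum_{k\ge0}(C_cA_c^k)^\top C_cA_c^k\preceq\mathcal I .$$
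In particular $A_c^kB_c\to0$. The columns of $B_c$ therefore lie in the stable subspace of $A_c$, and the decay is exponential.

The first sum in (8) is $D_cD_c^\top+C_cG_cC_c^\top\preceq D_cD_c^\top+C_cC_c^\top\preceq\mathcal I$. The second is
$$\sum_{i,j\ge0}\|C_cA_c^{i+j}B_c\|_F^2=\operatorname{tr}(G_oG_c)\le q.$$
For the third, apply $\|H_{i+j+1}\|\le\|C_cA_c^i\|_F\|A_c^jB_c\|_F$ with $j=i$ and with $j=i+1$. The Cauchy–Schwarz inequality then bounds the sum by $1+2\sqrt{\operatorname{tr}G_o\operatorname{tr}G_c}\le1+2q$. $\square$

A nonzero initial state can be absorbed into the input. Given $\tau\geq0$, reachability provides a sequence $v'$, of least norm and supported on $\tau,\dots,\tau+n-1$, such that
$$\sum_{j=0}^{n-1}A_K^{n-1-j}Bv'_{\tau+j}=A_K^{\tau+n}x_0. \tag{9}$$
For $t\ge\tau+n$, the state generated by $(x_0,v,w)$ equals the state generated by $(0,v+v',w)$. Moreover $v'\to0$ as $\tau\to\infty$, uniformly for $x_0$ in a bounded set.

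**Proposition 3 (RMS cancellation).** There is $\xi\ne0$ such that, for each $x_0$, a causal affine map $v\mapsto w$ gives $\xi^\top x_t=0$ for all $t\ge n$. If $v$ has RMS level 1, then $w$ has RMS level $\gamma$.

**Proof.** Choose $\xi\neq 0$ with $\xi^\top Z=0$. Take $\tau=0$ in (9), and drive the filter (7) with $\tilde v=v+v'$. The first claim follows from Lemma 2.

If $v$ has RMS level 1, then $\tilde v\in\mathcal B(1,b)$ for some $b$. Thus $\tilde v$ is bounded, and so is $y$. Since $\|U\|\le1$,
$$\|y_{t+1}\|^2+\gamma^{-2}\|w_t\|^2\le\|y_t\|^2+\|\tilde v_t\|^2 .$$
Summing over any $T$ consecutive steps gives $\sum\|w_k\|^2\le\gamma^2(T+b+\sup_t\|y_t\|^2)$. $\square$

By (8), the peak gain of this filter is at most $(2n-1)\gamma$. To reduce the dependence on $n$, we design the filter for a slightly less stable plant, which forces its impulse response to decay faster. The next lemma bounds the cost of this change. Let
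$$\nu=\frac{1-r}{8n},\qquad R=\frac1{1-\nu},$$
and note that $Rr<1$.

**Lemma 4.** Let $\gamma_R$ be defined by (4) and (5) with $RA_K$ in place of $A_K$. Then $\gamma_R\le\frac97\gamma$.

**Proof.** Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A_K$. For $\xi\in\mathbb R^n$ and any column $Be_j$, write
$$h(\lambda)=\sum_{k\ge0}\lambda^k\xi^\top A_K^kBe_j=\frac{\chi(\lambda)}{\prod_i(1-\alpha_i\lambda)},\qquad\tilde h(\lambda)=\frac{\chi(\lambda)}{\prod_i(\lambda-\bar\alpha_i)},$$
where $\chi$ is a polynomial of degree at most $n-1$. On the unit circle $|\tilde h|=|h|$. For $|\lambda|\geq1$ the function $\tilde h$ is a series in negative powers of $\lambda$. Its mean square on $|\lambda|=R$ is therefore at most its mean square on $|\lambda|=1$.

The identity $|\lambda-\bar\alpha|^2-|1-\alpha\lambda|^2=(|\lambda|^2-1)(1-|\alpha|^2)$ gives, for $|\lambda|=R$ and $|\alpha|\le r$,
$$\frac{|\lambda-\bar\alpha|}{|1-\alpha\lambda|}\le\frac{R-|\alpha|}{1-R|\alpha|}\le\frac{R-r}{1-Rr}=\frac{1-r+r\nu}{1-r-\nu}\le\frac{8n+1}{8n-1}.$$
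The $n$th power of the last expression decreases with $n$, so $|h|\le\frac97|\tilde h|$ on $|\lambda|=R$.

Let $G_B^R$ and $G_F^R$ be the Gramians for $RA_K$. Parseval's identity, summed over $j$, now gives $G_B^R\preceq(9/7)^2G_B$. Since $G_F\preceq G_F^R$, we obtain
$$\gamma_R^2G_F\preceq\gamma_R^2G_F^R\preceq G_B^R\preceq(9/7)^2G_B.\qquad\square$$

Define
$$c_{n,r}=\min\Bigl\{2n-1,\ 2\sqrt{n\ln\tfrac{5}{1-r}}\Bigr\}. \tag{10}$$

**Proposition 5 (Peak cancellation).** Let $\rho>c_{n,r}\gamma$ and let $\mathcal X$ be bounded. There are $\xi\ne0$ and $t_0$ such that, for each $x_0\in\mathcal X$, a causal affine map $v\mapsto w$ gives $\xi^\top x_t=0$ for all $t\ge t_0$. If $v$ has peak level 1, then $w$ has peak level $\rho$.

**Proof.** It suffices to find a causal linear filter of peak gain at most $c_{n,r}\gamma$ that keeps the state in a fixed hyperplane when $x_0=0$. We then drive this filter with $v+v'$, taking $\tau$ in (9) so large that $c_{n,r}\gamma(1+\sup_t\|v'_t\|)\le\rho$ for all $x_0\in\mathcal X$.

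Lemma 2 achieves the first entry in (10), which is the smaller one if $n=1$. For $n\ge2$, apply Lemma 2 to $(RA_K,B,F)$. Dividing the first equation of (6) by $R$ shows that the filter $(A_c/R,B_c,C_c/R,D_c)$, with output scaled by $\gamma_R$, gives $x_t=Zy_t$ for the original plant. Its impulse response is $\gamma_RR^{-k}H_k$.

For a unit vector $\hat w\in\mathbb R^{n_w}$, let $a_k=\|H_k^\top\hat w\|$. By (8), $\sum_k(k+n+1)a_k^2\le2n$. If $\|v_t\|\le1$ for all $t$, the Cauchy–Schwarz inequality gives
$$|\hat w^\top w_t|^2\le\gamma_R^2\Bigl(\sum_{k\geq0}R^{-k}a_k\Bigr)^2\le2n\gamma_R^2\sum_{k\ge0}\frac{e^{-2\nu k}}{k+n+1}\le2n\gamma_R^2e^{2\nu}\int_0^\infty\frac{e^{-2\nu s}}{s+n}\,ds .$$
Integration by parts turns the integral into $\int_0^\infty2\nu e^{-2\nu s}\ln(1+s/n)\,ds$. By Jensen's inequality this is at most $\ln(1+\frac1{2\nu n})\le\ln\frac5{1-r}$. Finally $2\nu\le1/8$ and $2(9/7)^2e^{1/8}<4$, so Lemma 4 gives the second entry in (10). $\square$

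*Remark 6.* If $x_0=0$, both constructions give $\xi^\top x_t=0$ from the start. Under Assumption 2, every parameter on the line $\theta^*+\mathbb R\vartheta$ of Lemma 1(b) then produces the same data with the same disturbance. No estimator can distinguish these parameters. The constructions do not require the plant to be reachable from $w$: one disturbance channel is enough.

## 4. Guaranteed excitation

A finite list of periodic signals suffices to expose every direction for every plant in $\Theta$. Given signals $v^{(1)},\dots,v^{(J)}$ with a common period $P$, and a multiple $T$ of $P$, a *$T$-sweep* applies each signal in turn for $T$ steps.

**Lemma 7.** Let Assumption 1 hold, and suppose that

(i) $\rho<\gamma_\Theta$, or

(ii) $\rho<\frac{2\sqrt2}\pi\gamma_\Theta$.

There are $\mu>0$ and periodic signals $v^{(1)},\dots,v^{(J)}$ with the following properties. In case (i) they have mean square 1 and amplitude at most $\sqrt2$. In case (ii) they have amplitude at most 1. For any $b$ and $\bar x$ there is $T_0$ such that every $T$-sweep with $T\ge T_0$, started from $\|x_t\|\le\bar x$, gives
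$$\sum_{k=t}^{t+JT-1}z_kz_k^\top\succeq\tfrac14\mu^2T\,\mathcal I\qquad\text{for all }\theta^*\in\Theta,\ w\in\mathcal B(\rho,b). \tag{11}$$

**Proof.** Let $\rho'=\rho$ in case (i) and $\rho'=\pi\rho/(2\sqrt2)$ in case (ii), so that $\rho'<\gamma_\Theta$. Fix $\theta\in\Theta$ and a unit vector $\psi=(\xi,\eta)\in\mathbb R^{n+n_u}$. Define the row vectors
$$g(\omega)=\eta^\top+\xi^\top(e^{\mathrm i\omega}\mathcal I-A_K)^{-1}B,\qquad f(\omega)=\xi^\top(e^{\mathrm i\omega}\mathcal I-A_K)^{-1}F .$$
By Parseval's identity,
$$\frac1{\pi}\int_0^\pi\bigl(\|g\|^2-\rho'^2\|f\|^2\bigr)d\omega=\|\eta\|^2+\xi^\top(G_B-\rho'^2G_F)\xi>0 .$$
Hence $\|g(\omega)\|>\rho'\|f(\omega)\|$ for some $\omega\in(0,\pi)$ that is a rational multiple of $\pi$. Fix this $\omega$ and let $a=g^{\mathsf H}/\|g\|$.

For a block indexed by $k=0,\dots,T-1$ with $e^{\mathrm i\omega T}=1$, write $\langle y\rangle=\frac1T\sum_ky_ke^{-\mathrm i\omega k}$. The sequences $e^{\pm\mathrm i\omega k}$ are orthogonal on the block. Thus every real sequence satisfies
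$$2\|\langle y\rangle\|^2\le\frac1T\sum_k\|y_k\|^2. \tag{12}$$

In case (i), take $v_k=\sqrt2\operatorname{Re}(ae^{\mathrm i\omega k})$. Then $\sqrt2\,g\langle v\rangle=\|g\|$.

In case (ii), let $v_k$ be the unit vector along $m_k=\operatorname{Re}(ae^{\mathrm i(\omega k+\phi)})$, with $v_k=0$ if $m_k=0$. Then
$$\operatorname{Re}\bigl(e^{-\mathrm i\phi}g\langle v\rangle\bigr)=\frac{\|g\|}T\sum_k\|m_k\| .$$
After a shift of phase, the real and imaginary parts of $a$ are orthogonal, with squared norms $s$ and $1-s$. Concavity of the square root then gives $\|\operatorname{Re}(ae^{\mathrm i\phi})\|\ge s|\cos\phi|+(1-s)|\sin\phi|$. The average of each $\|m_k\|$ over $\phi$ is therefore at least $2/\pi$, and some $\phi$ gives $|g\langle v\rangle|\ge\frac2\pi\|g\|$.

In both cases we have found a pair $(\omega,v)$ for which
$$\sqrt2\,|g\langle v\rangle|-\rho\|f\|>0. \tag{13}$$
For a fixed pair, the left side of (13) is independent of $T$ and continuous in $(\theta,\psi)$. By compactness there are finitely many pairs and $\mu>0$ such that, for each $(\theta,\psi)$, one of the pairs makes this expression at least $\mu$.

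Now apply a $T$-sweep of these signals, and consider the block selected by $(\theta^*,\psi)$, indexed from zero. Summing (1) against $e^{-\mathrm i\omega k}$ gives
$$(e^{\mathrm i\omega}\mathcal I-A_K)\langle x\rangle=B\langle v\rangle+F\langle w\rangle+e^{\mathrm i\omega}(x_0-x_T)/T .$$
The compact family $A_K(\Theta)$ is uniformly exponentially stable, and $\|w_k\|^2\le\rho^2+b$. The state is therefore bounded independently of $T$, $\theta^*$ and $w$. Applying (12) to $\psi^\top z$ and to $w$, we obtain
$$\Bigl(\frac1T\sum_k(\psi^\top z_k)^2\Bigr)^{1/2}\ge\sqrt2\,|g\langle v\rangle|-\|f\|\sqrt{\rho^2+b/T}-\frac CT, \tag{14}$$
where $C$ is independent of $T$, $\theta^*$, $\psi$ and $w$. Since $\|f\|$ is uniformly bounded, the right side is at least $\mu/2$ for all $T\ge T_0$. This proves (11). $\square$

### 4.1 The excitation margins

**Theorem 8 (RMS margin).** Suppose Assumption 1 holds.

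(a) If $\rho<\gamma_\Theta$, there is a fixed sequence $v$ of RMS level 1, with $\|v_t\|\le\sqrt2$, that ensures (2) for all $\theta^*\in\Theta$, all $x_0$ and all disturbances of RMS level $\rho$.

(b) If Assumption 2 holds and $\rho\ge\gamma(\theta^*)$, then for every $x_0$ and every control law of RMS level 1, some disturbance of RMS level $\rho$ makes (2) fail.

Under both assumptions, therefore, $\rho_{\rm rms}=\gamma_\Theta$, and PE can be guaranteed at RMS level $\rho$ if and only if
$$G_B(\theta)\succ\rho^2G_F(\theta)\qquad\text{for all }\theta\in\Theta. \tag{15}$$

**Proof.** For (a), concatenate sweeps from Lemma 7(i) so that each $T\in\{P,2P,\dots\}$ occurs infinitely often. Every complete period has energy $P$, so $v\in\mathcal B(1,2P)$. For given $\theta^*$, $x_0$ and $w\in\mathcal B(\rho,b)$, the state is bounded by some $\bar x$. Fix a multiple $T\ge T_0$ of $P$. Then (11) holds on infinitely many windows of length $JT$, and Lemma 1(a) gives (2).

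For (b), connect the control law to the map of Proposition 3. The interconnection is well defined, since $x_0,\dots,x_t$ determine $v_t$, then $w_t$, and then $x_{t+1}$. The input has RMS level 1, so $w$ has RMS level $\gamma(\theta^*)\le\rho$. Lemma 1(b) shows that (2) fails.

Finally, (15) is equivalent to $\rho<\gamma_\Theta$. $\square$

**Theorem 9 (Peak margin).** Under Assumptions 1 and 2,
$$\frac{2\sqrt2}{\pi}\,\gamma_\Theta\le\rho_{\rm pk}\le c_{n,r}\,\gamma_\Theta. \tag{16}$$
The lower bound needs only Assumption 1. For every $n$ there is a plant satisfying both assumptions, with $r=0$ and $n_u=n$, for which $\rho_{\rm pk}=\sqrt n\,\gamma_\Theta$.

**Proof.** For the lower bound, repeat the proof of Theorem 8(a) with Lemma 7(ii). For the upper bound, repeat the proof of Theorem 8(b) with Proposition 5, taking $\theta^*$ to minimise $\gamma$. The last statement is proved in Example 2 of Section 5. $\square$

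*Remark 10.* If bounds on $b$ and $\|x_0\|$ are known, a single sweep can be repeated periodically. The inequality in (2) then holds for every $t$, with $N_u=2JT$ and a uniform $\epsilon_\Phi$.

*Remark 11.* If $\theta^*$ is known as well, feedback reduces the number of blocks to $n+n_u$, following the online design idea of van Waarde (2022). Before each block, choose a unit vector $\psi$ orthogonal to the samples retained so far, and apply the signal that Lemma 7 assigns to it. By (14), the block contains a sample with $|\psi^\top z_k|\ge\mu/2$, which we retain. The retained samples form a basis.

Without Assumption 2, the direction $\xi$ of Section 3 need not correspond to any parameter. This is the situation in the three-parameter, four-state example of Lu and Cannon (2022), where Assumption 2 cannot hold. No efficiently computable formula covers all parameterisations unless P = NP.

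**Proposition 12.** Under Assumption 1 alone, it is NP-hard to decide whether $\rho_{\rm rms}\le1$, and likewise whether $\rho_{\rm pk}\le1$. This holds even if $\Theta$ is a single point.

**Proof.** Given $a\in\mathbb Z^p$, it is NP-hard to decide whether $a^\top\vartheta=0$ for some $\vartheta\in\{\pm1\}^p$; this is the partition problem (Karp, 1972). Split the state as $(x^0,x^1,\dots,x^p)$, with $x^0\in\mathbb R$ and $x^j\in\mathbb R^2$. Take $\Theta=\{0\}$, $K=0$ and
$$x^0_{t+1}=v^0_t,\qquad x^j_{t+1}=v^j_t+\begin{bmatrix}0&0\\1&1\end{bmatrix}w^j_t .$$
For $i\geq1$ let $B_i=0$, and choose $A_i$ so that the entries of $\Phi\vartheta$ are $(a^\top\vartheta)x^0$, the numbers $[\vartheta_j\ \ \vartheta_{j+1}]x^j$ with indices modulo $p$, and zeros. Assumption 1 holds.

Suppose a sign vector with $a^\top\vartheta=0$ exists. Then $w^j_t$ can cancel the $j$th entry with $\|w^j_t\|\le\|v^j_t\|$. Thus $\Phi_t\vartheta=0$ for $t\ge1$, and both margins are at most 1.

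Otherwise, every unit vector $\vartheta$ has $a^\top\vartheta\ne0$, or $|\vartheta_j|>|\vartheta_{j+1}|$ for some $j$. In the latter case $(\vartheta_j^2+\vartheta_{j+1}^2)^{1/2}>\sqrt2|\vartheta_{j+1}|$. In either case some unit input makes $\Phi_{t+1}\vartheta\ne0$ for all $\|w_t\|\le1$.

By compactness there are finitely many unit inputs, $\mu>0$ and $\rho'>1$ such that, for each unit $\vartheta$, one of these inputs gives $\|\Phi_{t+1}\vartheta\|\ge\mu$ whenever $\|w_t\|\le\rho'$. A disturbance of RMS level $\rho<\rho'$ satisfies this bound at least once in every sufficiently long block. Concatenating sweeps of these constant inputs as in Theorem 8 shows that both margins exceed 1. $\square$

### 4.2 Consequences for the sample-based check

Consider a plan $\mathbf v=(v_{0|t},\dots,v_{N-1|t})$ and a window inside the prediction horizon, so that $0\le\kappa\le N-N_u$. Lu and Cannon (2022) define $d_{\kappa|t}(\mathbf v)$ as the smallest eigenvalue of $\sum_{k=\kappa}^{\kappa+N_u-1}\Phi_{k|t}^\top\Phi_{k|t}$, minimised over all trajectories predicted from $x_t$ with $\theta\in\Theta$ and $w_{k|t}\in\mathcal W$. Here $\Theta$ is the current parameter set. Let $\mathcal W$ be the ball of radius $\rho$, let $\mathcal S$ be the unit ball of $\mathbb R^{n_u}$, and let $x_t$ lie in a bounded set $\mathcal X$.

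**Corollary 13.** Suppose Assumption 1 holds.

(a) If $\rho<\frac{2\sqrt2}\pi\gamma_\Theta$, there are $N_u$ and $\epsilon,\alpha>0$ such that, for each window inside the horizon, a plan with independent entries uniform on $\mathcal S$ has $d_{\kappa|t}\ge\epsilon$ with probability at least $\alpha$. An infinite input sequence of this kind almost surely ensures (2) simultaneously for all $\theta^*\in\Theta$, all $x_0\in\mathcal X$ and all disturbances with values in $\mathcal W$.

(b) If Assumption 2 holds and $\rho>c_{n,r}\gamma_\Theta$, there is $\kappa_0$, independent of $N$ and $N_u$, such that $d_{\kappa|t}(\mathbf v)=0$ for all $\mathbf v\in\mathcal S^N$ and all $\kappa_0\le\kappa\le N-N_u$.

**Proof.** All states concerned are uniformly bounded, so one sweep from Lemma 7(ii) satisfies (11) wherever it is started. By uniform continuity, all inputs near this sweep satisfy (11) with half the constant. Random inputs fall in this neighbourhood with a probability $\alpha>0$, independently on disjoint windows. Lemma 1(a) and the Borel–Cantelli lemma give (a). Part (b) follows from Proposition 5, applied at a minimiser of $\gamma$, and Lemma 1(b). $\square$

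In case (b), the sampled minimum used in the check tends to zero as the number of samples grows. Since the check has a positive threshold, any fixed plan in $\mathcal S^N$ passes it with probability tending to zero. This does not preclude PE under independent random disturbances, because the cancelling disturbance depends on the input. It shows that, for these plans and windows, such a guarantee cannot come from positivity of $d_{\kappa|t}$.

## 5. Examples

In each example $K=0$, every entry of $A$ is a parameter in the regressor, and $\Theta=\{\theta^*\}$.

**Example 1 (Dynamic cancellation).** Let
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad F=\begin{bmatrix}1\\1\end{bmatrix}.$$
The disturbance $w=-v$ holds the first state at zero, using as much power as the input. However, $G_B=\mathcal I$ and $G_F=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$, so $\gamma=(\sqrt5-1)/2$. With $\xi=(\gamma,1)$,
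$$\xi^\top x_{t+1}=\gamma^{-1}w_t+w_{t-1}+\gamma v_t+v_{t-1}.$$
This vanishes under $w_t=-\gamma(w_{t-1}+v_{t-1}+\gamma v_t)$, a stable filter whose gain is $\gamma$ at every frequency. A fraction $\gamma^2\approx38\%$ of the input power is enough to destroy PE. By Theorem 8, no smaller fraction is enough against every input.

**Example 2 (The factor $\sqrt n$).** Let $A$ be the shift with $Ae_j=e_{j+1}$ for $j<n$ and $Ae_n=0$. Let $B=\mathcal I$ and $F=e_n$. Then $G_B=\operatorname{diag}(1,\dots,n)$ and $G_F=e_ne_n^\top$, so $\gamma=\sqrt n$. For $t\ge n$,
$$x_t=e_nw_{t-1}+\sum_{k=0}^{n-1}A^kv_{t-1-k}.$$
If $v$ has peak level 1, a causal disturbance of peak level $n$ can hold the last state at zero. Hence $\rho_{\rm pk}\le n$.

Conversely, let $\rho<n$ and let $\psi=(\xi,\eta)$ be a unit vector. Choose unit inputs with $v_t$ along $\eta$ and $v_{t-1-k}$ along $(A^\top)^k\xi$. Then
$$\psi^\top z_t\ge\|\eta\|+\sum_{k=0}^{n-1}\|(A^\top)^k\xi\|-\rho|\xi_n| .$$
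Each of the $n$ vectors $(A^\top)^k\xi$ has $\xi_n$ as an entry. The right side is therefore at least $(n-\rho)|\xi_n|$, and it is at least $\|\eta\|+\|\xi\|$ if $\xi_n=0$. In either case it is positive.

By compactness, finitely many such input segments give a uniform positive bound for all $\psi$. Repeating them periodically ensures (2). Thus $\rho_{\rm pk}=n=\sqrt n\,\gamma$.

**Example 3 (Window length).** Let $A=0$ and $B=F=\mathcal I$, so that $\gamma=1$, and fix $0<\rho<1$. If $\xi$ is uniform on the unit sphere and $\|v\|\le1$, then $\xi^\top v>\rho$ with probability at most $e^{-n\rho^2/2}$ (Tkocz, 2012).

If $N_u<\frac12e^{n\rho^2/2}$, a union bound shows that any $N_u$ inputs in $\mathcal S$ admit a unit $\xi$ with $|\xi^\top v_k|\le\rho$ for all $k$. The disturbance $w_k=-\xi\xi^\top v_k$ lies in $\mathcal W$ and gives $\xi^\top x_{k+1}=0$. Hence $d_{\kappa|t}(\mathbf v)=0$ for every $\mathbf v\in\mathcal S^N$ and $1\le\kappa\le N-N_u$. A plan fixed in advance may therefore need an exponentially long window, even well below the margin.

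## 6. Conclusions

For a prestabilised reachable plant with an unknown row of the state matrix, two Lyapunov equations decide whether excitation can be guaranteed against all disturbances of a given RMS level. The same threshold controls the pointwise problem, with a gap of order $\sqrt n$ for fixed $r$ that cannot be reduced. It also gives conditions under which the worst-case quantity behind a sampled PE check is positive with positive probability, and conditions under which it vanishes. We have not determined the exact peak margin of a general plant, or whether the logarithm in (10) is necessary.
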